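# One Exposure Map Is Enough: Optimal Estimation of a Buffer Distance in Functional Cox Regression with a Shared Gaussian Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of neighborhood effects average an environmental map over rings around each address and ask at what distance the effect ends. All participants share that map, so recruiting more of them does not replicate it. We model the map as one realization of a stationary isotropic Gaussian field whose spectral density is nonincreasing and $O(\omega^{-a})$ for some $a>2$. We assume that ring averages are available at all radii and that the addresses fill some disc, however small. We prove that, almost surely, the variation of the ring averages within this disc controls their variance over independent maps. We then determine the minimax rate for the buffer distance, and for all other edges of the non-null region, when the edges are separated and the coefficient function is comparable to a power of the distance to the nearest edge. The rate is the reciprocal of an explicit spectral capacity, and giving every participant an independent map would not improve it. It is polynomial for Matérn fields and never slower than $(\log\log n/\log n)^2$. Our estimator attains it without knowing the spectrum or the power. When the power is known, we obtain confidence intervals for the edges whose length is of optimal order. We also give an interval of length $n^{-1/2+o(1)}$ for the cumulative effect.

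*Keywords: Buffer distance; functional linear Cox regression model; Gaussian random field; infill asymptotics; minimax rate.*

## 1 Introduction

The area over which an environment affects health is rarely known in advance (Kwan 2012). Lee et al. (2024) proposed learning it from survival data. They entered the average exposure on the ring of radius $s$ into a Cox model with coefficient $\beta(s)$, selected the non-null region of $\beta$ with a group bridge penalty, and called its supremum the buffer distance. Their theory gives a convergence rate for $\hat\beta$ and sparsistency. It does not say how accurately the buffer distance can be estimated, and they left inference after selection open.

A more basic question comes first. Theory for functional regression starts from conditions on the covariance of the exposure curves. Here the curves are all computed from one map. If the participants live close together, their buffers nearly coincide, and it is not evident that $\beta$ is even identifiable.

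Null regions and truncation points in functional linear models were studied by James et al. (2009), Hall and Hooker (2016), Lin et al. (2017) and Guan et al. (2020). Hall and Hooker obtain identifiability by assuming a covariance operator of full rank. Lundborg et al. (2022) construct confidence intervals for a truncation point from conditional independence tests. Baek et al. (2016) and Comess et al. (2025) estimate buffer radii with distributed lag and Bayesian models.

The closest minimax results concern deconvolution with a known kernel. Neumann (1997) and Goldenshluger et al. (2006) found optimal rates for locating a jump when the spectrum of the kernel decays polynomially. For convex supports under Gaussian noise, Brunel et al. (2018) proved an upper bound of order $\log\log n/\sqrt{\log n}$ and a lower bound near $(\log n)^{-2}$. None of these works determines what a single map can reveal.

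In this paper we answer both questions for isotropic Gaussian maps with a nonincreasing spectral density. Theorem 1 shows that one map, sampled at addresses in any disc, is informative about all coefficient functions simultaneously. The reason is geometric. A radial filter has a bounded number of degrees of freedom per unit of frequency, whereas a planar map offers about $\omega$ independent directions at frequency $\omega$. Theorems 2 and 3 give matching upper and lower bounds for separated edges of power type. The upper bound uses one map, and the lower bound allows $n$ independent maps. Theorem 4 gives confidence intervals.

Section 2 describes the motivating study. Section 3 presents the model, the algorithm and the theorems. Section 4 evaluates the rate for standard fields, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Motivating Setting

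Lee et al. (2024) analyzed 35,283 women in the Nurses' Health Study, among whom 3,250 cases of depression occurred. Every exposure curve came from the same satellite composite of a vegetation index. The selected buffer distance was 510 m, with no measure of uncertainty. The cumulative hazard ratio per 0.1 unit of the index was 0.946, with an interval that treated the buffer as fixed.

Some maps cannot support such an analysis at any sample size. On the striped map $\cos(\omega_0x_1)$, every exposure curve is a multiple of the Bessel function $J_0(\omega_0s)$, so only one linear functional of $\beta$ is identified. We ask what happens on a typical map drawn from a geostatistical model. The study region stays fixed as $n$ grows, as in infill asymptotics (Stein 1999).

## 3 Methods

### 3.1 Functional linear Cox regression model with a shared map

Let $\xi$ be the map, and let $X_x(s)$ be its average over the circle with center $x\in\mathbb R^2$ and radius $s\in[0,1]$. Subject $i$ has address $U_i$, exposure curve $X_i=X_{U_i}$, covariates $Z_i\in\mathbb R^p$, event time $\tilde T_i$ and censoring time $C_i$. We observe $X_i$, $Z_i$, $T_i=\min(\tilde T_i,C_i)$ and $\Delta_i=I(\tilde T_i\le C_i)$. The cumulative hazard is
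$$\Lambda_0(t)\exp\Big\{\int_0^1X_i(s)\beta(s)\,ds+\theta^TZ_i\Big\}.\tag{1}$$
We write $\gamma=(\beta,\theta)\in L^2[0,1]\times\mathbb R^p$.

The map has covariance $E\,\xi(0)\xi(x)=\int_0^\infty J_0(\omega|x|)f(\omega)\,\omega\,d\omega$. For $b\in L^1[0,1]$, put $\Psi_b(x)=\int_0^1bX_x$ and $\tilde b(\omega)=\int_0^1b(s)J_0(\omega s)\,ds$. For a disc $O$ of addresses, define
$$\|b\|_f^2=E\,\Psi_b(0)^2=\int_0^\infty\tilde b^2f\,\omega\,d\omega,\qquad \Gamma(b)=\min_c\int_O\{\Psi_b(x)-c\}^2dx .$$
The first form measures variation over independent maps. The second measures variation between addresses on the one available map.

### 3.2 Edges of $\beta(s)$ and spectral capacity

Fix $0<c_0<c_1$, $0<\rho\le1/9$ and $\bar\alpha\ge0$. For $0\le\alpha\le\bar\alpha$, let $\mathcal B(\alpha)$ consist of the measurable functions $\beta$ with the following properties.

- The non-null region is a nonempty finite union of relatively open intervals of $[0,1]$, and its supremum, the *buffer distance*, is less than 1.
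- The set $\mathcal E$ of its boundary points in $(0,1)$, called *edges*, is such that the points of $\mathcal E\cup\{0,1\}$ are at least $4\rho$ apart. Null and non-null intervals alternate.
- On each non-null interval, $\beta$ has constant sign and $c_0\operatorname{dist}(s,\mathcal E)^\alpha\le|\beta(s)|\le c_1\operatorname{dist}(s,\mathcal E)^\alpha$.

Thus $\alpha=0$ describes an abrupt end of the effect and $\alpha=1$ a linear decline. No smoothness is required.

For $\lambda>0$, let $N(\lambda)$ be the infimum of the numbers $N\ge1$ such that
$$\lambda f(\omega)\le(eN/\omega)^N\quad\text{for all }0<\omega\le N.\tag{2}$$
When $f$ is nonincreasing, (2) holds for every $N>N(\lambda)$. Define the *capacity* and the rate by
$$\mathcal C(\lambda)=N(\lambda)^2+\int_0^\infty\log_+\{\lambda f(\omega)\}\,d\omega,\qquad h_n=\inf\{h>0:\ h\,\mathcal C(nh^{2\alpha+1})\ge1\}.\tag{3}$$
The integral has the form of Shannon's (1949) capacity of a Gaussian channel. The number $N(\lambda)$ counts, roughly, the moments of $\beta$ that rise above the noise. It is squared because polynomials of degree $N$ resolve the scale $N^{-2}$ at the end of an interval, as in Markov's inequality.

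### 3.3 Computational algorithm

The constants $R_0,h_0,\kappa,\varepsilon_0$ are given in Section 3.5. Let $\pi(t)=e^t/(1+e^t)$.

**Step 1.** Form $2m$ disjoint pairs of subjects, where $m=\lfloor n/4\rfloor$. For a pair $(i,i')$ set
$$D=(X_i-X_{i'},Z_i-Z_{i'}),\quad Y=\Delta_iI(T_i<T_{i'}),\quad A=Y+\Delta_{i'}I(T_{i'}<T_i).$$

**Step 2.** On the first $m$ pairs, let $\check\gamma=(\check\beta,\check\theta)$ minimize $\sum_j\{A_j\log(1+e^{\langle g,D_j\rangle})-Y_j\langle g,D_j\rangle\}$ over $\|g\|\le R_0$. Divide $[0,1]$ into cells of length $h_0/2$, and mark those with $|\int_{\rm cell}\check\beta|>c_0(h_0/8)^{\bar\alpha+1}$. Center an interval of length $h_0$ at each boundary point of the marked set in $(0,1)$. The unmarked side is its *null side*.

**Step 3.** On the other $m$ pairs, put $\check\eta_j=\langle\check\gamma,D_j\rangle$, $w_j=A_j\pi'(\check\eta_j)$ and $R_j=Y_j-A_j\pi(\check\eta_j)+w_j\check\eta_j$.

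**Step 4.** For a current interval of length $h$, let $u$ be its endpoint on the null side. Let $x=\pm(s-u)$ be the coordinate in which the interval is $[0,h]$. Call $\{-\rho<x<0\}$ the *gap*, and put
$$\psi_y=e^{-yx}I(x\ge0),\qquad\varpi=(1+|x|/h)^{-\bar\alpha-2}.$$
For $v\in\mathbb R^m$ write $(\varphi_v,z_v)=\sum_jv_jw_jD_j$. For each $y\in\{\kappa/h,2\kappa/h\}$, solve the convex problem
$$S^2=\min_v\Big\{|v|^2+|z_v|^2+\int_{[0,1]\setminus{\rm gap}}(|\varphi_v-\psi_y|-\varepsilon_0\varpi)_+^2\Big\},\tag{4}$$
and set $\hat F(y)=\sum_jv_jR_j$ at the minimizer.

**Step 5.** With $y=\kappa/h$, compute $\hat x=y^{-1}\log|\hat F(y)/\hat F(2y)|$, or 0 if this is undefined. Among $[0,h/2]$, $[h/4,3h/4]$ and $[h/2,h]$, keep the interval whose midpoint is nearest to $\hat x$. Repeat Steps 4 and 5 until $h\le1/n$. The final midpoints form $\hat{\mathcal E}$.

Step 1 uses the paired conditional likelihood of Holt and Prentice (1974). Problem (4) follows the idea of minimax linear weights (Donoho 1994; Hirshberg and Wager 2021). Locating a singularity with a probe functional follows Goldenshluger et al. (2006), and Meister (2006) used moments to locate a support. The resulting estimator uses neither $f$ nor $\alpha$ nor the addresses.

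### 3.4 Assumptions and asymptotic results

Our conditions involve a constant $L$.

**(A1)** The map $\xi$ is a continuous, centered, stationary Gaussian field with the covariance above. The function $f$ is nonincreasing, $f(\omega_*)>0$ for some $\omega_*>0$, and $f(\omega)=O\{(1+\omega)^{-a}\}$ for some $a>2$.

**(A2)** The pairs $(U_i,Z_i)$ are i.i.d., bounded and independent of $\xi$. The address has a density bounded away from zero on some disc $O$, and $E\operatorname{Var}(Z\mid U)$ is positive definite.

**(A3)** Given $\xi$, the subjects are i.i.d. Given also $(U,Z)$, model (1) holds, $\tilde T$ and $C$ are independent, and $C>\tau$ with probability at least $1/L$. The function $\Lambda_0$ is continuous, $\Lambda_0(\tau)\ge1/L$, and $|\theta|\le L$.

**(A4)** $\beta\in\mathcal B(\alpha)$ for some $\alpha\in[0,\bar\alpha]$.

A constant mean of the map can be absorbed into $\Lambda_0$. Below, $f$ and the law of $(U,Z)$ are fixed. Suprema and infima over $\mathcal P(\alpha)$ range over all $\beta,\theta,\Lambda_0$ and censoring laws satisfying (A3) and (A4).

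**Theorem 1 (One map).** *Assume (A1), and let $O$ be any disc. There are constants $K,\mu_0$, depending only on $O$, with the following property. Almost surely, for all sufficiently large integers $\ell$ and all $b\in L^1[0,1]$,*
$$\int_{\mu_0\ell}^\infty\tilde b^2f\,\omega\,d\omega\le K\,\Gamma(b)+e^{-\ell}\|b\|_1^2,\tag{5}$$
$$\|b\|_f^2\le e^{\ell^{2/3}}\,\Gamma(b)+e^{-\ell}\|b\|_1^2.\tag{6}$$

In particular, $\Gamma(b)=0$ implies $b=0$, so $\beta$ is identifiable on almost every map. With $\ell$ of order $\log n$, sharing the map costs a constant factor at high frequencies and a factor $n^{o(1)}$ at low ones. The next two theorems show that neither loss affects the rate for the edges. We write $d_H$ for the Hausdorff distance.

**Theorem 2 (Convergence rate).** *Assume (A1)–(A4). For almost every map there is $K_\xi<\infty$ such that, for all $\alpha\in[0,\bar\alpha]$ and $t>0$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(\alpha)}P\{d_H(\hat{\mathcal E},\mathcal E)>th_n\mid\xi\}\le K_\xi\,t^{-1/2}.$$

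Hence $\max\hat{\mathcal E}$ estimates the buffer distance with error $O_p(h_n)$, uniformly over $\mathcal P(\alpha)$. By Fatou's lemma, this also holds after averaging over the map.

**Theorem 3 (Lower bound).** *Let the exposure of each subject come from a map satisfying (A1), with addresses independent of the maps. The maps may be identical, independent or dependent in any other way, and the outcomes are conditionally independent and follow (1) with noninformative censoring. For every $\epsilon>0$ there is $c>0$, not depending on $f$ or $n$, with the following property. For each $\delta\in[5\rho,1-4\rho]$ there are $\beta_0,\beta_1\in\mathcal B(\alpha)$, with single edges $\delta-ch_n$ and $\delta$, for which the joint laws of the maps and the data are within $\epsilon$ in total variation. All other parameters are the same under the two laws.*

Every estimator therefore errs by at least $ch_n/2$, with probability at least $(1-\epsilon)/2$, under one of the two laws. This remains true if the maps, $f$, $\theta$ and $\Lambda_0$ are known. Thus $h_n$ is the minimax rate with one map, and $n$ independent maps cannot improve it.

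### 3.5 Choice of tuning parameters

The tuning parameters depend only on $c_0,c_1,\rho,\bar\alpha$ and $L$. We take
$$R_0=c_1+L,\quad\kappa=8\log\frac{12\cdot2^{\bar\alpha}c_1}{c_0},\quad c_2=\frac{c_0e^{-2\kappa}}{4(2\kappa)^{\bar\alpha+1}},\quad\varepsilon_0=\frac{c_2}{8c_1},\quad K_1=\frac{4(R_0+2)}{c_2}.$$
We let $h_0\le\rho/2$ be a power of two such that $8c_1\int_{2\rho\kappa/h_0}^\infty x^{\bar\alpha}e^{-x}dx\le c_0$.

### 3.6 Interval estimation

Fix a level $1-\epsilon$ and suppose that $\alpha$ is known. Before each halving, add up $S/h^{\alpha+1}$ over both values of $y$ and over all endpoints $u'\in(h/2)\mathbb Z$ with $|u'-u|\le h$. For each edge, keep a running total of these sums. As soon as the total exceeds $4\rho\epsilon/K_1$, or $h\le1/n$, stop and report the current interval.

For the cumulative effect $\int_0^1\beta$, solve (4) with $\psi_y$ replaced by 1, with $\varepsilon_0=0$ and with no gap. Report $\sum_jv_jR_j\pm(R_0+1+\epsilon^{-1/2})S$.

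**Theorem 4 (Confidence intervals).** *Assume (A1)–(A3). The following statements hold conditionally on almost every map.*

*(a) Under (A4) with known $\alpha$, the edge intervals cover all edges simultaneously with probability at least $1-\epsilon-o(1)$, and their lengths are $O_p(h_n)$. Both statements are uniform over $\mathcal P(\alpha)$.*

*(b) Uniformly over $\|\beta\|_2\le c_1$, the interval for $\int\beta$ has coverage at least $1-\epsilon-o(1)$ and length $O_p(n^{-1/2+o(1)})$.*

For $\epsilon<1/2$, Theorem 3 shows that the order of the length in (a) cannot be improved, because a valid interval must contain both $\delta-ch_n$ and $\delta$ with probability bounded away from zero. The interval in (b) does not use the selected buffer, so selection cannot invalidate it.

## 4 Examples

| Field | $f(\omega)$ | Order of $\mathcal C(\lambda)$ | Order of $h_n$ |
|---|---|---|---|
| Matérn, $\nu>0$ | $(1+\omega^2)^{-\nu-1}$ | $\lambda^{1/(2\nu+2)}$ | $n^{-1/(2\alpha+2\nu+3)}$ |
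| Stretched exponential spectrum, $0<q\le1$ | $e^{-\omega^q}$ | $(\log\lambda)^{1+1/q}$ | $(\log n)^{-1-1/q}$ |
| Squared exponential | $e^{-\omega^2}$ | $(\log\lambda/\log\log\lambda)^2$ | $(\log\log n/\log n)^2$ |
| Band-limited | $I(\omega\le1)$ | $(\log\lambda/\log\log\lambda)^2$ | $(\log\log n/\log n)^2$ |

Since $f$ is bounded, $N(\lambda)=O(\log\lambda)$, so the integral in (3) determines the first two rows. In the last two rows, $\lambda f\le1$ beyond $\sqrt{\log\lambda}$. Hence (2) holds when $N$ is a large multiple of $\log\lambda/\log\log\lambda$, and the integral is of smaller order than $N^2$.

For any $f$ in (A1), taking $\omega=\omega_*$ in (2) gives $N(\lambda)\gtrsim\log\lambda/\log\log\lambda$. Also $\mathcal C(\lambda)\lesssim1+\lambda^{1/2}$. Therefore
$$n^{-1/3}\lesssim h_n\lesssim(\log\log n/\log n)^2.\tag{7}$$
For the squared exponential field, all frequencies above $\sqrt{\log n}$ are below the noise level. The edges are nevertheless located on a much finer scale than $(\log n)^{-1/2}$.

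## 5 Discussion

Under our assumptions, overlap among buffers does not change the rate at which the buffer distance can be learned. That rate is set by the spectrum of the map and by how gradually the effect ends. Rough maps are more informative than smooth ones. The cumulative effect can be estimated at nearly the parametric rate even when the buffer distance can be estimated only at a logarithmic rate.

The results have limits. The map is Gaussian and isotropic, and rings are observed at all radii, so nine rings or a coarse raster require further analysis. Condition (A2) excludes covariates determined by the address, and there is no unmeasured spatial confounding. The constants depend on the map and on the disc, and our tuning constants are conservative. We make no claim about finite-sample performance or efficiency. A more rigid model for $\beta$ near an edge may allow faster rates, as it does in Goldenshluger et al. (2006).

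## Supplementary Materials

Auxiliary notation is local to each section. We repeatedly use $|\tilde b^{(k)}|\le\|b\|_1$ on $\mathbb R$, which follows from
$$J_0(\omega s)=\frac1\pi\int_{-\omega}^{\omega}\frac{e^{izs}\,dz}{(\omega^2-z^2)^{1/2}}.\tag{8}$$

### S1. Proof of Theorem 1

We may assume that $O$ is centered at 0 and has radius $r\le1$. Both sides of (5) and (6) are continuous in $b\in L^1$, so it suffices to treat a countable dense set of functions $b$.

For a real function $p$ on $[0,\infty)$, let $\xi[p]$ be the field obtained from $\xi$ by the Fourier multiplier $p(|\zeta|)$. It is stationary and Gaussian, with variance $|p|_f^2=\int p^2f\omega\,d\omega$. Multipliers with disjoint supports give independent fields, and $\Psi_b=\xi[\tilde b]$.

**A window.** Fix a smooth function $0\le w_0\le1$ that equals 1 on $|x|\le r/4$ and vanishes for $|x|\ge r/2$. Let $w$ be its convolution with the probability density proportional to
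$$\{\operatorname{sinc}(30x_1/r)\operatorname{sinc}(30x_2/r)\}^{2\ell},\qquad\operatorname{sinc}t=\frac{\sin t}t .$$
Then $0\le w\le1$, $|\hat w|\le|\hat w_0|$, and $\hat w$ is supported in $|\zeta|\le\Theta:=90\ell/r$. As $\ell\to\infty$, $w\to w_0$ uniformly and in $L^2$. For large $\ell$, the bound $|\operatorname{sinc}t|\le1/|t|$ gives $w(x)\le e^{-2\ell}(1+|x|)^{-3}$ outside $O$.

The function $\Psi_b$ is the convolution of $\xi$ with a measure on the unit disc of total variation $\|b\|_1$. Hence, with $c$ the mean of $\Psi_b$ on $O$ and $\|\cdot\|$ the norm of $L^2(\mathbb R^2)$,
$$\|w(\Psi_b-c)\|^2\le\Gamma(b)+Ye^{-4\ell}\|b\|_1^2,\tag{9}$$
where $Y$ is a finite random variable that does not depend on $b$ or $\ell$. Put $g(p)=w\,\xi[p]$. Its Fourier transform vanishes where $|\zeta|$ is farther than $\Theta$ from the support of $p$.

**Reduction to polynomials.** Let $I_j=[j\Theta,(j+1)\Theta)$ for $j\ge0$, and let $I_*=[0,j_0\Theta)$, with $j_0$ chosen below. For any of these intervals $I$, let $\mathcal Q_I$ be the polynomials of degree less than $P_I=\lceil e^2|I|\rceil$, restricted to $I$. Let $p_I\in\mathcal Q_I$ be the Taylor polynomial of $\tilde b$ at the left endpoint $\omega_I$. Then
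$$|\tilde b1_I-p_I|_f\le e^{-P_I}|1_I|_f\|b\|_1,\qquad\|g(\tilde b1_I)-g(p_I)\|\le Y_I\|b\|_1,$$
where $Y_I=\sum_{k\ge P_I}\|g((\omega-\omega_I)^k1_I)\|/k!$. Minkowski's inequality gives $EY_I^2\lesssim e^{-2P_I}|1_I|_f^2$. By the Borel–Cantelli lemma, $\sum_IY_I^2\le e^{-4\ell}$ for all large $\ell$.

Let $\Pi_I$ be the Fourier projection onto $\{\operatorname{dist}(|\zeta|,I)\le\Theta\}$. Call $I_j$ a neighbor of $I$ if it is disjoint from $I$ and at distance less than $2\Theta$. There are at most four neighbors. Let $V_I$ be spanned by $\Pi_Iw$ and by the functions $\Pi_Ig(p)$ with $p\in\mathcal Q_{I_j}$ and $I_j$ a neighbor. This space has dimension $O(\Theta)$ and is independent of $\{g(p):p\in\mathcal Q_I\}$.

Only $I$ and its neighbors contribute to $\Pi_I(w\Psi_b)$, and the frequency sets of the projections have bounded overlap. Thus (9) gives, for large $\ell$,
$$\sum_I\operatorname{dist}\{g(p_I),V_I\}^2\lesssim\Gamma(b)+e^{-3\ell}\|b\|_1^2.\tag{10}$$
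It remains to bound these distances from below. We condition on $V_I$, and we omit blocks on which $f=0$ almost everywhere.

**High frequencies.** Let $I=I_j$ with $j\ge j_0$, and let $p\in\mathcal Q_I$ satisfy $|p|_f=1$. The covariance operator of $g(p)$ has trace $\|w\|^2$. Its quadratic form is $\phi\mapsto\int|\widehat{w\phi}|^2d\sigma$, where $\sigma$ is an isotropic probability measure on $|\zeta|\ge j\Theta$.

By Cauchy–Schwarz, $|\widehat{w\phi}|^2\lesssim|\hat w_0|*|\hat\phi|^2$. The average of any translate of $|\hat w_0|$ over a circle of radius $R$ is $O(1/R)$. The covariance operator therefore has norm $O\{1/(j\Theta)\}$.

Projecting out $V_I$ reduces the trace by $O(1/j)$. For large $j_0$, the quadratic form $q(p)=\operatorname{dist}\{g(p),V_I\}^2$ thus has mean at least $3\|w\|^2/4$. By Gaussian concentration, it differs from its mean by more than $\|w\|^2/8$ with probability at most $2e^{-c'j\Theta}$.

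The unit sphere of $\mathcal Q_I$ has a $1/4$-net with at most $9^{P_I}$ points, and the supremum of the absolute value of a quadratic form is at most twice its maximum on the net (Vershynin 2018, Chapter 4). For $j_0$ large, depending only on $r$, we obtain
$$q(p)\ge\tfrac12\|w\|^2|p|_f^2\quad\text{for all }p\in\mathcal Q_{I_j},$$
except with probability $e^{-j\ell}$. These probabilities are summable over $j$ and $\ell$. Together with (10), this proves (5) with $\mu_0=90j_0/r$.

**Low frequencies.** Let $I=I_*$, so that $P_I=O(\ell)$. Constants may now depend on $f$. Let $p\in\mathcal Q_I$ satisfy $|p|_f=1$. There is $\omega_1\in I$ with $p(\omega_1)^2f(\omega_1)\gtrsim\ell^{-2}$. On $[0,\max(\omega_1,\omega_*)]$ we have $f\gtrsim f(\omega_1)$. By Markov's polynomial inequality, $|p|$ is at least half its maximum over this interval on a subinterval of length $\gtrsim\ell^{-2}$. The planar spectral density of $\xi[p]$ is therefore $\gtrsim\ell^{-2}$ on a square $Q$ with side of order $\ell^{-2}$ and some center $\zeta_0$.

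Let $k=\lceil\ell^{0.6}\rceil$, and divide $[0,r/8]^2$ into $k^2$ cells of side $s_0=r/(8k)$. Here $w\ge1/2$ for large $\ell$. Consider the complex test functions
$$\phi=w^{-1}e^{i\zeta_0\cdot x}\sum_{\mathbf j}a_{\mathbf j}1_{{\rm cell}\ \mathbf j}.$$
At $\zeta_0+\zeta\in Q$, the transform $\widehat{w\phi}$ is $\sum a_{\mathbf j}e^{-is_0\mathbf j\cdot\zeta}$ times a factor of modulus at least $s_0^2/2$.

Apply Lagrange interpolation in each variable on an equally spaced $k\times k$ grid occupying a quarter of $Q$. The nodes $e^{-is_0\zeta_i}$ are at least $\ell^{-C}$ apart, so $\max|a_{\mathbf j}|$ is at most $\ell^{Ck}$ times the largest modulus of the sum on the grid. Averaging over translates of the grid gives
$$\int_Q|\widehat{w\phi}|^2\ge\ell^{-Ck}\|\phi\|^2 .$$
The covariance of $g(p)$ thus has $k^2$ eigenvalues above $\ell^{-Ck}$. Since $\dim V_I=O(\ell)$, at least $k^2/2$ of them remain after $V_I$ is projected out. With $\varepsilon=\exp(-\ell^{0.65})$, it follows that
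$$P[\operatorname{dist}\{g(p),V_I\}\le2\varepsilon]\le(2\varepsilon\ell^{Ck})^{k^2/2}\le\varepsilon^{k^2/4}.$$

The map $g$ on $\mathcal Q_I$ has expected squared Hilbert–Schmidt norm $O(\ell)$, so its norm exceeds $\ell^2$ with probability $O(\ell^{-3})$. The unit sphere has an $\varepsilon\ell^{-2}$-net with at most $\varepsilon^{-2P_I}$ points. Since $P_I=o(k^2)$, a union bound and Borel–Cantelli give, for all large $\ell$,
$$\operatorname{dist}\{g(p),V_I\}\ge\varepsilon|p|_f\quad\text{for all }p\in\mathcal Q_I.$$
Combining this with (10) and the high-frequency bound proves (6). ∎

We record a consequence for later use.

**(W)** *If $\|b_k\|_1$ is bounded and $\Gamma(b_k)\to0$, then $\int b_k\phi\to0$ for every continuous $\phi$. If $\|b_k\|_2$ is bounded, this holds for every $\phi\in L^2$.*

Indeed, (6) gives $\|b_k\|_f\to0$. The entire functions $\tilde b_k$ form a normal family whose limits vanish on $(0,\omega_*)$, so they tend to zero locally uniformly. Their even Taylor coefficients are nonzero multiples of $\int b_ks^{2j}$, and even polynomials are dense in $C[0,1]$.

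### S2. A stability inequality at an edge

**Lemma 1.** *There is a constant $M$ such that the following holds for almost every map and all sufficiently large $\lambda$. Let $h\le h_0$ be a power of two with $h\,\mathcal C(\lambda)\ge M$. Let $u\in(h/2)\mathbb Z\cap[\rho,1-\rho]$, with either orientation, and let $y\in\{\kappa/h,2\kappa/h\}$. Then every $b\in L^2$ that vanishes on the gap satisfies*
$$\Big|\int b\psi_y\Big|\le\varepsilon_0\Big[\int|b|\varpi+\{e^M\lambda h\,\Gamma(b)\}^{1/2}\Big].\tag{11}$$

*Proof.* By homogeneity, we may assume $\int|b|\varpi\le1$ and $e^M\lambda h\Gamma(b)\le1$, and must show $|\int b\psi_y|\le\varepsilon_0$. Note that $\|b\|_1\le(2/h)^{\bar\alpha+2}$. Off the gap, $\psi_y$ agrees with a continuous function, so (W) handles any finite set of values of $h$. We may therefore take $h$ as small as we wish, depending on $M$, $f$ and the map.

Write $M=\mu^4$, with $\mu$ large. Implied constants below do not depend on $\mu$. Set
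$$W=\lceil h^{-1/2}\rceil,\quad N=\mu W,\quad\chi(s)=\operatorname{sinc}^W(s-u),\quad G(\zeta)=\int_{0\le x\le\rho}b\chi\,e^{i\zeta x/h}\,ds.$$
The normalization and the bound $|1-\chi|\le Wx^2/6$ give
$$|G(\zeta)|\lesssim1+(\operatorname{Im}\zeta)^{-\bar\alpha-2}\quad(\operatorname{Im}\zeta>0),\qquad\Big|G(ihy)-\int b\psi_y\Big|\lesssim Wh^2.\tag{12}$$
We shall find an interval $J\subset(0,1/h)$ and a function $Q\ge0$ on it such that
$$h\int_J|G(ht)|^2e^{Q(t)}dt\lesssim1,\qquad h\int_JQ\gtrsim\mu.\tag{13}$$

**Why (13) suffices.** This is a two-constants argument; see Koosis (1988) for the method. Put $R=hy\ge2$, and consider the convex hull of the two discs of radius $R$ that touch the real axis from above at the endpoints of $hJ$. Each boundary point has an interior tangent disc of radius $R$ whose center is within distance 1 of $iR$, and also a supporting half-plane. Comparing Green functions shows that harmonic measure at $iR$ has density between $1/(6\pi R)$ and $2/(\pi R)$.

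Off $hJ$, the boundary integral of $\log_+|G|$ is bounded by (12). On $hJ$, use $\log|G|\le(|G|^2e^Q-Q)/2$. Subharmonicity gives $\log|G(iR)|\le C-c\mu$. For large $\mu$ and small $h$, (12) then yields the lemma.

**From ring averages to $G$.** Put $B(s)=\chi(s)b(|s|)$ on $[-1,1]$. The function $b$ vanishes on the gap, and $\chi$ is exponentially small in $W$ for $|s-u|\ge\rho$. Hence $|G(ht)|\le|\hat B(t)|+e^{-c_3W}$ for real $t$, with $c_3\in(0,1)$ depending only on $\rho$. After decreasing $c_3$, we claim that for $0\le\Omega_0\le1/h$ and $\Omega>\Omega_0+W$,
$$\int_{\Omega_0+W}^{\Omega}|\hat B|^2\lesssim\int_{\Omega_0}^{\Omega+W}\tilde b^2\omega\,d\omega+e^{-2c_3W}.\tag{14}$$

To see this, let $\phi\in L^2(\mathbb R)$ have norm 1 and spectrum in $[\Omega_0+W,\Omega]$. Put $\Phi(s)=(\chi\phi)(s)+(\chi\phi)(-s)$. This is an even entire function of exponential type at most $\Omega+W$. Since $|s|\chi(s)^2\le2$, we have $\int_0^\infty|\Phi|^2s\,ds\lesssim1$. The Paley–Wiener and Plancherel theorems, applied to $\Phi(|\cdot|)$ on $\mathbb R^2$, give
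$$\int B\phi=\int_0^1b\Phi=\int_0^{\Omega+W}a\,\tilde b\,\omega\,d\omega,\qquad\int|a|^2\omega\,d\omega\lesssim1,$$
where $a(\omega)=\int_{\mathbb R}\chi\phi\,J_0(\omega s)\,|s|\,ds$.

For $\omega<\Omega_0$, this last integral vanishes when $|s|$ is replaced by $s$, by (8) and disjointness of the spectra. Hence $|a(\omega)|\le2\int_{-\infty}^0|s\chi\phi|$, which is exponentially small in $W$ because $u\ge\rho$. Cauchy–Schwarz and the supremum over $\phi$ give (14).

**Use of Theorem 1.** If $\lambda>\exp(W^{1.05})$, replace $\lambda$ by $\exp(W^{1.05})$. The normalization is preserved, and (2) then fails at $\omega_*$, so Case A below applies. Take $\ell=\lceil W^{1.1}\rceil$. By (5) and (6),
$$e^M\lambda'h\int_{\Omega_0}^\infty\tilde b^2f\omega\,d\omega\lesssim1\quad\text{for }(\Omega_0,\lambda')=(\mu_0\ell,\lambda)\text{ and }(0,\lambda e^{-\ell^{2/3}}).\tag{15}$$

**Case A: (2) fails at $N$.** There is $\omega_0\le N$ with $\lambda f(\omega_0)>(eN/\omega_0)^N$. By (15) and monotonicity,
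$$\int_0^{\omega_0}\tilde b^2\omega\,d\omega\le e^{o(W)}\Big(\frac{\omega_0}{eN}\Big)^N.$$
Put $d=\lfloor N/2\rfloor-1$ and $\Omega_1=d/(16e^3)$. We claim that $\int_0^{\Omega_1}\tilde b^2\omega\,d\omega\le e^{-d}$. This is immediate if $\omega_0\ge\Omega_1$.

Otherwise, let $p$ be the Taylor polynomial of $\tilde b$ at 0 of degree less than $d$, so that $|\tilde b-p|\le\|b\|_1(e\omega/d)^d$. The root mean square of $p$ on $[\omega_0/2,\omega_0]$ is then at most $e^{o(W)}(e\omega_0/d)^d$. Expansion in Legendre polynomials bounds the maximum of $|p|$ there by $d$ times the root mean square. Chebyshev's growth inequality gives
$$\max_{[0,\Omega_1]}|p|\le(16\Omega_1/\omega_0)^d\operatorname*{rms}_{[\omega_0/2,\omega_0]}(p)\qquad(\Omega_1\ge\omega_0).\tag{16}$$
Thus $|\tilde b|\le e^{o(W)-2d}$ on $[0,\Omega_1]$, which proves the claim. By (14) with $\Omega_0=0$, (13) holds with $J=(W,\Omega_1-W)$ and $Q=c_3W$.

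**Case B: (2) holds at $N$.** Put $q=\log_+(\lambda f)$. Then $N(\lambda)\le N$, $\int_0^Nq\le2N^2$, and $q\le N$ on $[N,\infty)$. Therefore
$$h\int_N^\infty q\ge M-3hN^2\ge\mu^4/2.$$
Split this integral at $N+\mu_0\ell$. Since $h\ell^{5/3}\to0$, one of the two pairs in (15) satisfies $h\int_{\Omega_0+N}^\infty q'\ge\mu^4/8$, where $q'=\log_+(\lambda'f)$. For that pair, define
$$P(\omega)=\exp[\min\{M+q'(\omega),c_3W\}]\,I\{q'(\omega)>0\}.$$
This function is nonincreasing and at most $e^M\lambda'f$. Integrating (14) over its level sets and using (15), we get $h\int_{\Omega_0+W}^\infty|\hat B(t)|^2P(t+W)\,dt\lesssim1$.

The first part of (13) follows with
$$J=\{t\in(\Omega_0+N-W,1/h):q'(t+W)>0\},\qquad Q(t)=\log P(t+W).$$
If $J$ reaches $1/h$, then $h\int_JQ\ge M/2$. Otherwise $J+W$ contains every $\omega>\Omega_0+N$ with $q'(\omega)>0$. There $q'\le\mu W$, so $Q(t)\ge c_3q'(t+W)/\mu$ and $h\int_JQ\gtrsim\mu^3$. ∎

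### S3. Linearization of the Cox model

From now on we condition on the map, and constants may depend on it. The vector $D$ is bounded.

Fix the addresses and covariates of a pair, with linear predictors $\eta$ and $\eta'$. Let $H(t)$ be the probability that both members are at risk at $t$. The probabilities that the first exit is an observed event of one member or the other are $e^\eta\int H\,d\Lambda_0$ and $e^{\eta'}\int H\,d\Lambda_0$. Thus, given $(D,A)$, the variable $Y$ is Bernoulli with mean $A\pi(\langle\gamma,D\rangle)$. By (A3), $P(A=1\mid D)\gtrsim1$.

For $g=(b,\vartheta)$, (A2) gives $\operatorname{Var}\{\Psi_b(U)+\vartheta^TZ\}\gtrsim|\vartheta|^2$. The triangle inequality then gives, conditionally on the pilot $\check\gamma$,
$$E\,w_j^2\langle g,D_j\rangle^2\gtrsim E\langle g,D\rangle^2\gtrsim\Gamma(b)+|\vartheta|^2.\tag{17}$$

Let $\mathcal F$ be generated by the first $m$ pairs and by the $(D_j,A_j)$ of the others. Taylor's formula gives
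$$R_j=w_j\langle\gamma,D_j\rangle+e_j+r_j,\qquad|r_j|\le\langle\check\gamma-\gamma,D_j\rangle^2.\tag{18}$$
The $r_j$ are $\mathcal F$-measurable. Given $\mathcal F$, the $e_j$ are independent and centered, with variance at most 1.

**Lemma 2.** *For almost every map, $\Gamma(\check\beta-\beta)\to0$ and $\sum_jr_j^2\to0$ in probability, uniformly under (A3) and $\|\beta\|_2\le c_1$.*

*Proof.* Let $(\sigma_j^2,\phi_j)$ be the eigenpairs of the form $\|\cdot\|_f^2$. Put
$$G_k(x)^2=\sum_{j\le k}\langle X_x,\phi_j\rangle^2/\sigma_j^2,\qquad H_k(x)^2=\sum_{j>k}\langle X_x,\phi_j\rangle^2.$$
For $\omega\le k/e^2$, the function $J_0(\omega\,\cdot)$ is within $e^{-k}$ of a polynomial of degree less than $k$. Also $\|J_0(\omega\,\cdot)\|_2^2\lesssim\log(2+\omega)/\omega$. Integrating against $f\omega\,d\omega$ shows that $\sum_{j>k}\sigma_j^2\lesssim k^{1-a}\log(2+k)$.

Decrease $a$ slightly, keeping $a>2$. Gaussian moment bounds, Fubini's theorem and Borel–Cantelli give, for almost every map, all $q<\infty$ and all $\varepsilon>0$,
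$$\|G_k(U)\|_{L^q}\lesssim k^{1/2+\varepsilon},\qquad\|H_k(U)\|_{L^q}\lesssim k^{(1-a)/2}.$$
In particular, the eigenvalues of $E(D\otimes D)$ beyond the $(k+p)$th have sum $O(k^{1-a})$.

The excess risk of the pilot loss at $\gamma+g$ is $\gtrsim E\langle g,D\rangle^2$ on the constraint set. By symmetrization, contraction and expansion in those eigenvectors, the expected supremum of the normalized empirical process of loss differences over $E\langle g,D\rangle^2\le t^2$ is at most a constant times
$$\inf_k\{t\sqrt k+k^{(1-a)/2}\}\lesssim t^{1-1/a}.$$
The rate theorem for M-estimators (van der Vaart and Wellner 1996, Theorem 3.2.5) converts these two bounds into the rate $t_n$ that solves $t^{1-1/a}=\sqrt n\,t^2$. Thus $g=\check\gamma-\gamma=(b,\vartheta)$ satisfies $\|\langle g,D\rangle\|_{L^2}=O_p(t_n)$ with $t_n=n^{-a/(2a+2)}$. All constants are uniform in the parameters. By (17), the first assertion follows, and $|\vartheta|=O_p(t_n)$.

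Taking $\ell=\lceil\log n\rceil$ in (6) gives $\|b\|_f=O_p(n^{o(1)}t_n)$. Moreover, $|\Psi_b|\le\|b\|_fG_k+2R_0H_k$. With $k=\lceil t_n^{-2/a}\rceil$, we get $\|\langle g,D\rangle\|_{L^q}=O_p(n^\varepsilon t_n^{1-1/a})$ for all $q$ and $\varepsilon$. Interpolating between $L^2$ and $L^q$ with $q$ large gives, for every $\varepsilon>0$,
$$E\{\langle g,D\rangle^4\mid\check\gamma\}=O_p(n^\varepsilon t_n^{4-2/a})=O_p(n^{\varepsilon-(2a-1)/(a+1)}).$$
This is $o_p(1/n)$ for small $\varepsilon$, because $a>2$. Now use (18). ∎

### S4. Proofs of Theorems 2 and 4

**The weights.** Take $\lambda=n(2h_n)^{2\alpha+1}$. Then $\mathcal C(\lambda)\ge1/(2h_n)$, so $\lambda\to\infty$ and Lemma 1 applies whenever $h\ge2Mh_n$. Condition on the pilot. By (11) and (17), every $g=(b,\vartheta)$ with $b=0$ on the gap satisfies
$$\Big|\int b\psi_y\Big|\le\varepsilon_0\int|b|\varpi+\sigma\|w_1\langle g,D_1\rangle\|_{L^2},\qquad\sigma^2\lesssim\lambda h.$$
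Apply the Hahn–Banach theorem in $L^1(\varpi\,ds)\times L^2(P)$. It provides a function $\zeta(D,A)$ with $E\zeta^2\le\sigma^2$ such that $E(\zeta w_1D_1)=(\varphi,0)$ and $|\varphi-\psi_y|\le\varepsilon_0\varpi$ off the gap.

Insert $v_j=\zeta(D_j,A_j)/m$ in (4). Since $D$ is bounded, $ES^2\lesssim\sigma^2/n$. Consequently,
$$ES/h^{\alpha+1}\lesssim(h_n/h)^{1/2}\qquad(2Mh_n\le h\le h_0).\tag{19}$$

**The initial intervals.** A cell inside the non-null region has $|\int_{\rm cell}\beta|\ge2c_0(h_0/8)^{\bar\alpha+1}$. By Lemma 2 and (W), with probability tending to one uniformly, all such cells are marked, no null cell is marked, and $\sum r_j^2\le1$. We work on this $\mathcal F$-measurable event. Step 2 then gives one correctly oriented interval containing each edge.

**One halving.** Suppose that an edge is at $x=x_0\in[0,h]$, and put $F(y)=\int\beta\psi_y$. Write $\alpha!=\int_0^\infty x^\alpha e^{-x}dx\ge1/2$. By (A4) and the choice of $h_0$, both values of $y$ satisfy
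$$\tfrac12c_0\,\alpha!\le y^{\alpha+1}e^{yx_0}|F(y)|\le c_1\,\alpha!.$$
In particular, $|F(y)|\ge c_2h^{\alpha+1}$. Say that a probe *fails* if $|\hat F(y)-F(y)|>c_2h^{\alpha+1}/2$. If neither probe fails, then
$$|\hat x-x_0|\le(h/\kappa)\log(12\cdot2^\alpha c_1/c_0)\le h/8,$$
and the interval kept in Step 5 contains the edge.

Since $|\beta|\le c_1(|x|+h)^\alpha$, we have $\varepsilon_0\int|\beta|\varpi\le c_2h^{\alpha+1}/4$. Also $\beta$ vanishes on the gap. By (4) and (18),
$$|\hat F(y)-F(y)|\le\tfrac14c_2h^{\alpha+1}+(R_0+1)S+\Big|\sum_jv_je_j\Big|.$$
The weights are $\mathcal F$-measurable and $|v|\le S$. Markov's inequality yields
$$P(\text{the probe fails}\mid\mathcal F)\le K_1S/h^{\alpha+1}.\tag{20}$$

*Proof of Theorem 2.* At length $h$, the endpoints of the current interval lie in $(h/2)\mathbb Z$. At most three such intervals contain a given edge. Call these deterministic intervals *correct*. For $t\ge2M$, sum (19) and (20) over all correct intervals of dyadic length $h>th_n$. The probability that any of their probes fails is $O(t^{-1/2})$.

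If none fails, each edge lies in a retained interval of length at most $th_n$. This length is reached for large $n$ by (7). Later intervals are nested in it, which proves the bound. Enlarging $K_\xi$ covers $t<2M$. ∎

*Proof of Theorem 4(a).* For one edge, form the running total of $S/h^{\alpha+1}$ over the probes of the correct intervals. Let $h^*$ be the first length at which this total exceeds $4\rho\epsilon/K_1$, or the terminal length if there is none. It is $\mathcal F$-measurable. By (20), the conditional probability that a probe of a correct interval longer than $h^*$ fails is at most $4\rho\epsilon$.

If none fails, the algorithm follows correct intervals down to $h^*$. Its own running total includes all the terms above, so it stops no later than $h^*$ and covers the edge. There are at most $1/(4\rho)$ edges, which proves coverage.

Along a correct path, every endpoint $u'$ used by the stopping rule is within $2h$ of the edge. By (19), the total over these finitely many endpoints and over lengths $h>th_n$ has expectation $O(t^{-1/2})$. Hence the probability of stopping at a length above $th_n$ is $O(t^{-1/2})+o(1)$. ∎

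*Proof of Theorem 4(b).* On $\{\sum r_j^2\le1\}$, the error is at most $(R_0+1)S+|\sum v_je_j|$. Chebyshev's inequality gives the coverage.

For the length, apply (16) with $\omega_0=\Omega_1=\omega_*$ to the Taylor polynomial of $\tilde b$, taking $d=\lceil2\log n/\log\log n\rceil$. Then use (6) with $\ell=\lceil4\log n\rceil$. For large $n$,
$$\Big|\int b\Big|=|\tilde b(0)|\le n^{o(1)}\Gamma(b)^{1/2}+n^{-1}\|b\|_2.$$
The Hahn–Banach argument above, now in $L^2[0,1]\times L^2(P)$, gives $ES^2\le n^{-1+o(1)}$. ∎

### S5. Proof of Theorem 3

We move the edge and hide the change with a one-sided filter. Constants here depend only on $c_0,c_1,\rho$ and $\bar\alpha$. Put
$$A=2/h_n,\quad\lambda=nA^{-2\alpha-1},\quad N=\lceil\sqrt A\rceil,\quad q=\log_+(\lambda f),\quad h=ch_n,$$
where $c\le\rho/2$ will be small. By (3), $\mathcal C(\lambda)<A$. Hence (2) holds at $N$, $q(N)\le N$, and $\int q\le A$.

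**An elementary filter.** Let $E_0(z)=1-3\int_0^1(1-x)^2e^{izx}dx$. For real $t$, the real and imaginary parts of $1-E_0(t)$ are $6(t-\sin t)/t^3$ and $6(t^2/2-1+\cos t)/t^3$. Differentiation verifies that
$$t^6\{1-|E_0(t)|^2\}=12\int_0^tx^3(1-\cos x)\,dx\ge0.$$
Also $E_0(0)=0$ and $|E_0'(z)|\le e^{|\operatorname{Im}z|}/4$. It follows that
$$|E_0(z)|\,e^{-|\operatorname{Im}z|}\le\min(1,|z|/4),\qquad|E_0(z)|\,e^{-|\operatorname{Im}z|}\le1/4\quad\text{if }|\operatorname{Re}z|\le1.\tag{21}$$

**The product filter.** Let $J=\lceil\bar\alpha\rceil+2$ and $\Lambda=2(J+2)/\rho$. Form a finite list $(\Omega_i)$ consisting of

- $N$ copies of $\Lambda N$;
- $\lfloor q(2^{j-1}N)\rfloor$ copies of $\Lambda2^jN$, for each $j\ge1$;
- $J$ copies of $\Lambda A$.

Since $q$ is nonincreasing, $\sum1/\Omega_i\le\rho/2$ and $\sum\Omega_i\le\Lambda(8+J)A$.

Write $\prod_iE_0(z/\Omega_i)=1-\hat k(z)$, with the convention $\hat k(z)=\int k(x)e^{izx}dx$. The function $k$ is real, supported in $[0,\rho/2]$ and continuous on $[0,\infty)$, and $k(0)=3\sum\Omega_i$. The Fourier transform of $k(|x|)$ is $2\operatorname{Re}\hat k$, which is nonnegative by (21). Thus $k(|x|)$ is positive definite, and
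$$\|k\|_\infty\le k(0)\lesssim A.\tag{22}$$

**The two hypotheses.** Let $\bar c=(c_0+c_1)/2$. Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,\rho]$ and 0 on $[2\rho,\infty)$. Put $g(x)=\bar c\,x_+^\alpha\chi(x)$ and $d(x)=g(x)-g(x-h)$, where $x_+^0=I(x>0)$. In the coordinate $x=\delta-s$, define
$$\beta_0=\bar c\,(x-h)_+^\alpha,\qquad b=d-k*d,\qquad\beta_1=\beta_0+b.$$
The variation of $g$ on $(-\infty,x]$ is $O(x^\alpha)$, so $\int_0^x|d|\lesssim hx^\alpha$. By (22), $|k*d(x)|\lesssim cx^\alpha$. The function $\bar cx_+^\alpha-g$ is Lipschitz on $(-\infty,1]$ and vanishes for $x\le\rho$. Therefore $|\beta_1-\bar cx_+^\alpha|\lesssim cx_+^\alpha$. For small $c$, both functions belong to $\mathcal B(\alpha)$ and have the stated edges.

**Their distance.** Splitting $g$ smoothly at $x\asymp1/|z|$ and integrating the outer part by parts $J$ times gives $|\hat g(z)|\lesssim|z|^{-\alpha-1}e^{2\rho|\operatorname{Im}z|}$. As a function of $s$, $b$ has transform
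$$\hat b(z)=e^{iz\delta}(1-e^{-izh})\,\hat g(-z)\prod_iE_0(-z/\Omega_i).$$
Put $H(\omega)=A^{-\alpha}\min(h,1/\omega)$. Since $A\le1/h$, we have
$$\min(1,h|z|)\,|z|^{-\alpha-1}\min(1,|z|/A)^J\le H(|z|).$$

For $\omega\le N$, use the first and third groups of factors. By (8) and (21), $|\tilde b(\omega)|\lesssim A^{-\alpha}h\{\omega/(4N)\}^N$. By (2) and $N\le1/h$,
$$\lambda f(\omega)\,\omega\,\tilde b(\omega)^2\lesssim N(e/16)^NH(\omega)^2\lesssim H(\omega)^2.$$

For $2^{j-1}N\le\omega\le2^jN$, use the copies of $\Lambda2^jN$ and the third group. Since $\delta\ge5\rho$, (21) gives
$$|\hat b(\pm\omega+it)|\lesssim H(\omega)\,4^{-q(\omega)}e^{-2\rho t}\qquad(t\ge0).$$
By (8), $\tilde b(\omega)=\pi^{-1}\int_{-\omega}^\omega\hat b(z)(\omega^2-z^2)^{-1/2}dz$. Move the contour to the vertical rays $\pm\omega+it$, on which $|\omega^2-z^2|\ge2\omega t$. This is allowed because $b$ is supported in $s\ge2\rho$. We obtain $|\tilde b(\omega)|\lesssim\omega^{-1/2}H(\omega)4^{-q(\omega)}$, and again $\lambda f\omega\tilde b^2\lesssim H^2$. Consequently,
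$$n\|b\|_f^2\lesssim\frac n\lambda\int_0^\infty H^2=2Ah=4c.$$

**Total variation.** Condition on all maps, addresses and covariates. The outcome of subject $i$ is generated from an exponential variable with rate $e^{\eta_i}$ by a mechanism that does not involve $\beta$. The Hellinger affinity of exponential laws with rates $e^\eta$ and $e^{\eta'}$ is $1/\cosh\{(\eta-\eta')/2\}$. The conditional total variation distance is therefore at most $\frac12\{\sum_i(\int bX_i)^2\}^{1/2}$.

Its expectation is at most $\frac12(n\|b\|_f^2)^{1/2}\lesssim\sqrt c$, whatever the dependence among the maps. Choosing $c$ small completes the proof. ∎

## References

Baek, J., Sánchez, B. N., Berrocal, V. J. and Sanchez-Vaznaugh, E. V. (2016). Distributed lag models: examining associations between the built environment and health. *Epidemiology* 27.

Brunel, V.-E., Klusowski, J. M. and Yang, D. (2018). Estimation of convex supports from noisy measurements. arXiv:1804.09879.

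Comess, S., Ho, D. E. and Warren, J. L. (2025). Modeling spatial heterogeneity in exposure buffers and risk: a hierarchical Bayesian approach. arXiv:2509.25708.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* 34.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. *J. Comput. Graph. Statist.* 29.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. R. Stat. Soc. B* 78.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* 61.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* 37.

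Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Kwan, M.-P. (2012). The uncertain geographic context problem. *Ann. Assoc. Am. Geogr.* 102.

Lee, J., He, Z., Roscoe, C., James, P., Xu, L., Spiegelman, D., Zucker, D. and Wang, M. (2024). A penalized functional linear Cox regression model for spatially-defined environmental exposure with an estimated buffer distance. arXiv:2401.00461.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* 26.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B* 84.

Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics* 40.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* 24.

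Shannon, C. E. (1949). Communication in the presence of noise. *Proc. IRE* 37.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
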